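# Simultaneous inference with the Moore–Penrose pseudoinverse at the optimal sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boot and Nibbering (2017) debias the lasso with a scaled Moore–Penrose pseudoinverse. They prove a Gaussian expansion for all $p$ coefficients when the regressors are spherically symmetric and the number of nonzero coefficients is $s=o(\sqrt n/\log p)$. This paper proves the same expansion, for the same estimator, for $s=o(n/\log^2p)$ and without symmetry. The regressors may be non-Gaussian and may contain unknown factors of any strength. A preconditioned lasso and a closed-form standard error then give intervals with asymptotically exact simultaneous coverage for $s=o(n/\log p)$, provided $p\ge n^{1+a}$ for some $a>0$. Lower bounds show that no estimator improves on either sparsity rate. The procedures use one lasso fit and one $n\times n$ inverse, and do not split the sample.

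## 1 Introduction

In genetic and economic applications the number of regressors $p$ is often far larger than the sample size $n$. The regressors typically share common factors, and a confidence interval is wanted for every coefficient.

The debiased lasso of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) delivers such intervals by solving one optimization problem per coefficient. Boot and Nibbering (2017), henceforth BN, replace these problems by a single pseudoinverse. Their main theorem states that

$$\sqrt n(\hat\beta-\beta)=Z+o_p(1)\tag{1}$$

in the maximum norm, where $Z$ is Gaussian given the regressors.

That theorem has two restrictions. It needs spherically symmetric regressors, which excludes discrete variables and fixed factor loadings. It also needs $s=o(\sqrt n/\log p)$, although the lasso is consistent for $s=o(n/\log p)$.

This paper relaxes both. We take the regressor matrix to be the sum of an unknown common component and a matrix with independent subgaussian entries. The common component enters the bounds through its largest ridge leverage score. For the usual factor designs, including those of BN, the results are as follows.

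1. The estimator of BN satisfies (1) with a remainder of order $\sqrt{s/n}\,\log p$, in place of $s\log p/\sqrt n$. Hence $s=o(n/\log^2p)$ suffices (Theorem 1).
2. With a different initial estimator and standard error, the $p$ intervals have asymptotically exact marginal and simultaneous coverage for $s=o(n/\log p)$ and $p\ge n^{1+a}$. The errors may be non-Gaussian and dependent (Theorem 2).
3. For $p\ge n^{1+a}$, no estimator satisfies (1) with the $Z$ of BN and a remainder of smaller order. Beyond sparsity of order $n/\log p$, no simultaneous intervals of width $O(\sqrt{\log p/n})$ exist (Theorem 3).

The closest results are those of Javanmard and Montanari (2018) and Bellec and Zhang (2022); see Table 1. The former reach $n/\log^2p$ for Gaussian regressors whose covariance has bounded eigenvalues and whose precision matrix is known or sparse. They leave non-Gaussian regressors open, and Voltarelli and Oliveira (2026) report no relaxation of the square-root condition for general subgaussian designs. Bellec and Zhang reach $s\log(p/s)=o(n)$ for one coefficient, with Gaussian regressors of known covariance. The factor designs considered here have unknown covariance, unbounded eigenvalues and a dense precision matrix. To our knowledge, exact simultaneous coverage for $s=o(n/\log p)$ has not been published even for independent Gaussian regressors.

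**Table 1: Sparsity conditions for debiased estimators**

| Source | Regressors | Conclusion | $s$ small relative to |
|---|---|---|---|
| BN | spherical | expansion (1) | $\sqrt n/\log p$ |
| Zhang and Cheng (2017), Dezeure et al. (2017) | sparse precision | simultaneous coverage | at most $\sqrt n/\log p$ |
| Guo et al. (2022), Fan et al. (2024) | factor structure | Gaussian approximation | at most $\sqrt n/\log p$ |
| Javanmard and Montanari (2018) | Gaussian, known or sparse precision | expansion (1) | $n/\log^2p$ |
| Bellec and Zhang (2022) | Gaussian, known covariance | one coefficient | $n/\log(p/s)$ |
| Theorem 1 | non-Gaussian, unknown factors | expansion (1) | $n/\log^2p$ |
| Theorem 2 | non-Gaussian, unknown factors | simultaneous coverage | $n/\log p$ |

When $p$ is proportional to $n$, Celentano et al. (2023), Han and Shen (2023) and Li and Sur (2023) describe averages over coefficients or a fixed number of them, and Liu (2024) gives update formulas for most coefficients. Some structure on the regressors is unavoidable: for unrestricted unknown covariance, Cai and Guo (2017) show that the square-root condition is in general necessary.

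Several of our tools are borrowed. Leaving out one column follows Javanmard and Montanari (2018). The preconditioned lasso is due to Jia and Rohe (2015), and we locate its support with the primal–dual argument of Wainwright (2009). Residual-based variances are familiar from Bellec and Zhang (2022) and Celentano et al. (2023).

The main new step is in Lemmas B.2 and B.3. Column $j$ affects the rest of the lasso fit only through a one-parameter shift of the errors, and Gaussian errors hide this shift well enough that the column remains almost independent of that fit. The argument needs neither Gaussian regressors nor a bound on the number of selected variables.

Section 2 defines the estimators. Section 3 states the theoretical results, Section 4 gives examples, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_k$ for the $l_k$ norm and $\preceq$ for the positive semidefinite order. The columns of $X$ are $x_j$. The matrix $X_J$ keeps the columns in $J$, and $X_{-j}$ omits column $j$. A random variable or vector $\zeta$ is $K$-subgaussian if it has mean zero and $\mathrm E\exp\{(u^\top\zeta)^2/K^2\}\le2$ for all unit vectors $u$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We take $p\ge3$ and $s=\max(1,\|\beta\|_0)$.

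## 2 High-dimensional linear regression

We observe $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$ with

$$y=X\beta+\varepsilon,\tag{2}$$

where $\beta$ is nonrandom and $p>n$.

### 2.1 A debiased estimator

For an initial estimator $\hat\beta^{\rm init}$ and a $p\times n$ matrix $\hat M$, let

$$\hat\beta=\hat\beta^{\rm init}+\hat Mr,\qquad r=y-X\hat\beta^{\rm init}.\tag{3}$$

BN start from the lasso,

$$\hat\beta^{\rm lasso}\in\arg\min_b\Big[\frac1{2n}\|y-Xb\|^2+\lambda\|b\|_1\Big].\tag{4}$$

### 2.2 The approximate inverse

For $\gamma\ge0$ define

$$\hat H=p\,(XX^\top+\gamma I_n)^{-1},\qquad d_j=x_j^\top\hat Hx_j,\qquad m_j=\hat Hx_j/d_j,\tag{5}$$

and let $\hat M$ have rows $m_j^\top$. For $\gamma=0$ this is the scaled pseudoinverse of BN, and for $\gamma>0$ it is their ridge version. Inverses that do not exist are set to zero. Lemma A.2 shows that this happens with negligible probability.

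### 2.3 Inference

For simultaneous inference we take $\gamma=0$ and start from the preconditioned lasso,

$$\hat\beta^{\rm pre}\in\arg\min_b\Big[\frac1{2n}(y-Xb)^\top\hat H(y-Xb)+\lambda\|b\|_1\Big].\tag{6}$$

This is the ordinary lasso applied to $(\hat H^{1/2}y,\hat H^{1/2}X)$.

**Algorithm 1: Simultaneous confidence intervals**

1. Compute $\hat H$, $d_j$ and $\hat M$ from (5) with $\gamma=0$.
2. Compute $r$ and $\hat\beta$ from (3) with $\hat\beta^{\rm init}=\hat\beta^{\rm pre}$.
3. Set $\mathrm{se}_j^2=r^\top\hat Hr/(nd_j)$.
4. Find the Šidák critical value $z$ from $\{1-2\bar\Phi(z)\}^p=1-\alpha$.
5. Return $[\hat\beta_j-z\,\mathrm{se}_j,\ \hat\beta_j+z\,\mathrm{se}_j]$ for all $j$.

The idea behind step 3 is that the error of the initial estimator acts as extra noise, with relative variance up to order $s\log p/n$. This is negligible for a single interval. It matters for the maximum of $p$ statistics once $s$ reaches $n/\log^2p$, and the residual accounts for it.

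### 2.4 Computational complexity

Apart from one lasso fit, the estimators and all standard errors cost $O(n^2p)$ operations. No $p\times p$ matrix is formed, and neither the factors nor their number are estimated.

## 3 Theoretical results

### 3.1 Assumptions

Fix a constant $K\ge1$.

**Assumption 1.** $X=L+R$, with columns $x_j=\ell_j+\xi_j$. Given $L$, the entries of $R$ are independent and $K$-subgaussian, with variances $\nu_{ij}\ge K^{-2}$.

We measure the common component $L$ by

$$H=(I_n+LL^\top/p)^{-1},\qquad \kappa_j^2=\ell_j^\top H\ell_j,\qquad\kappa=\max_j\kappa_j.\tag{7}$$

Thus $\kappa_j^2/p$ is a ridge leverage score (Alaoui and Mahoney, 2015). Let $\Pi$ be the projection on the row space of $L$. The singular value decomposition of $L$ gives

$$L^\top HL\preceq p\,\Pi,\qquad\text{so that}\qquad\kappa_j^2\le p\,\Pi_{jj}.\tag{8}$$

This bound does not depend on the strength of the factors.

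**Assumption 2a.** $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $(L,R)$.

**Assumption 2b.** $\varepsilon$ is independent of $(L,R)$, the vector $\varepsilon/\sigma$ is $K$-subgaussian, and $P(\|\varepsilon\|^2\ge n\sigma^2/K^2)\to1$.

**Assumption 3.** $\lambda=A\sigma\sqrt{\log p/n}$ and $n\le c_0p$, where the constant $A$ is sufficiently large and $c_0>0$ is sufficiently small, both depending on $K$. If, given $L$, the entries of $R$ are i.i.d. Gaussian and $L$ has bounded rank, any $c_0<1$ is allowed.

**Assumption 4.** As $n\to\infty$, we have $p\ge n^{1+a}$ for a constant $a>0$, $\log^3p=o(n)$ and $s\log p=o(n)$. The variances $\nu_{ij}=\nu_j$ are nonrandom and do not depend on $i$. In addition, one of the following holds.

- (a) $L$ is fixed or conditioned on, $\kappa^2=O(\log p)$ and $\kappa^2s\log p=o(n)$.
- (b) $L$ has rank at most a constant $k$, and $LQ$ has the same distribution as $L$ for every orthogonal $Q$.

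Assumption 1 imposes no symmetry on $L$ or $R$. Assumption 2b allows heteroskedastic and serially dependent errors. Assumption 4 is used only for Theorem 2. Its case (a) holds whenever $\kappa$ is bounded, and its case (b) is the factor structure of BN.

### 3.2 Theorems

The first theorem concerns the estimator of BN without modification.

**Theorem 1.** *Suppose Assumptions 1, 2a and 3 hold, and condition on an $L$ with $\max_j\|\ell_j\|\le p$. Let $\hat\beta$ be given by (3)–(5) with $\hat\beta^{\rm init}=\hat\beta^{\rm lasso}$ and $0\le\gamma\le p$. Put*

$$\delta=\sqrt{\frac{(s\log p+\kappa^2)(\log p+\kappa^2)}{n}}.$$

*There are constants $c,C>0$, depending only on the constants in the assumptions, such that the following holds if $\delta\le c$. We have*

$$\sqrt n(\hat\beta-\beta)=Z+\Delta,\qquad Z=\sqrt n\hat M\varepsilon,\qquad Z\mid X\sim N(0,\Omega),\qquad\Omega=\sigma^2n\hat M\hat M^\top,$$

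*and with probability at least $1-C/p$,*

$$\|\Delta\|_\infty\le C\sigma\delta\qquad\text{and}\qquad c\sigma^2\le\Omega_{jj}\le C\sigma^2\ \text{ for all }j.$$

*In particular, if $\kappa^2=O(\log p)$ and $s=o(n/\log^2p)$, then $\|\Delta\|_\infty/\sigma=O_p(\sqrt{s/n}\,\log p)=o_p(1)$.*

See Appendix B.1 for the proof. Section 4 shows that Theorem 1 contains Theorems 1 and 2 of BN. It divides their bound on the remainder by $\sqrt s$, and it extends the admissible ridge penalty from order $p\sqrt{\log p/n}$ to $p$. By Lemma B.1, $\|r\|^2/n$ is consistent for $\sigma^2$ when $\delta\to0$, so the usual marginal intervals are valid.

The second theorem removes another factor $\log p$ from the sparsity condition.

**Theorem 2.** *Suppose Assumptions 1, 2b, 3 and 4 hold, and fix $\alpha\in(0,1)$. Let $\hat\beta$, $\mathrm{se}_j$ and $z$ be as in Algorithm 1, and put $T_j=(\hat\beta_j-\beta_j)/\mathrm{se}_j$. Then*

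1. $P(|T_j|\le z\text{ for all }j=1,\dots,p)\to1-\alpha$;
2. $\max_j\sup_x|P(T_j\le x)-\Phi(x)|\to0$;
3. $n\,\mathrm{se}_j^2=\{1+o_p(1)\}\,\|\varepsilon\|^2/(n\nu_j)$, *uniformly in $j$.*

See Appendix B.2 for the proof. The theorem places no condition on the sizes or signs of the nonzero coefficients. It holds along every admissible sequence, so coverage is uniform in $\beta$.

Algorithm 1 returns the same intervals for $(\Gamma y,\Gamma X)$ as for $(y,X)$, for every invertible $\Gamma$. Parts 1 and 2 therefore also hold for dependent observations with regressors $\Gamma(L+R)$ and errors $\Gamma\varepsilon$, where $\Gamma$ is unknown.

The last theorem shows that both sparsity rates are optimal, already in the simplest design. The infima are over all estimators, which may use $\sigma$ and $s$.

**Theorem 3.** *Let $X$ have i.i.d. $N(0,1)$ entries, let Assumption 2a hold, and let $p\ge n^{1+a}$ for a constant $a>0$. Let $Z=\sqrt n\hat M\varepsilon$ with $\gamma=0$.*

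1. *There is a $c>0$, depending only on $a$, such that for all large $n$ and all $1\le s\le cn/\log p$,*
$$\inf_{\check\beta}\sup_{\|\beta\|_0\le s}P\Big(\|\sqrt n(\check\beta-\beta)-Z\|_\infty\ge c\sigma\sqrt{s/n}\,\log p\Big)\ge\frac12.$$
2. *If $s\log p/n\to\infty$, then for every constant $C_0>0$,*
$$\inf_{\check\beta}\sup_{\|\beta\|_0\le s}P\Big(\|\check\beta-\beta\|_\infty>C_0\sigma\sqrt{\log p/n}\Big)\to1.$$

See Appendix B.3 for the proof. Part 2 is a standard information bound of the kind in Wang et al. (2010), included for completeness. Applied to the midpoints of a family of intervals, it rules out simultaneous coverage with width $O(\sigma\sqrt{\log p/n})$.

## 4 Examples

**The designs of BN.** In BN, the rows of $R$ have the form $(\Sigma^R)^{1/2}\tilde r_i$, where $\tilde r_i$ has independent entries, and they are spherically symmetric. Symmetry makes their covariance $\Sigma^R$ a multiple of the identity. By Maxwell's theorem, a spherical vector with independent entries is Gaussian. Hence $R$ has i.i.d. Gaussian entries, and any $c_0<1$ is allowed.

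Their common component is zero or $L=F\Lambda^\top$, where $\Lambda$ has a fixed number $k$ of columns. We read their symmetry assumption as their proof uses it, namely as rotation invariance of the matrix $\Lambda$. Then $\max_j\|\ell_j\|=O_p(\sqrt{n\log p})$. Given its dimension, the row space of $L$ is uniformly distributed, so $\Pi_{jj}$ has a beta distribution. By (8) and a union bound,

$$P(\kappa^2\le C\log p)\to1,\qquad \mathrm E\|H^{1/2}Lu\|^2\le k\|u\|^2\ \text{ for nonrandom }u.\tag{9}$$

Both Theorem 1 and case (b) of Assumption 4 therefore cover these designs. The derivation of (9) uses only Assumption 4(b).

**Equicorrelated regressors.** For a fixed correlation $\varrho\in(0,1)$, take $L=\sqrt\varrho\,f\iota^\top$, where $f$ is the common factor and $\iota$ is a vector of ones. Then $\kappa\le1$ by (8), and both theorems apply. BN list this design as symmetric. Its covariance is not a multiple of the identity, however, so it falls outside their theorem.

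**Fixed loadings.** Let $L=F\Lambda^\top$, where $\Lambda$ has $k$ columns and bounded entries, and $\Lambda^\top\Lambda\succeq cpI_k$. Then $\kappa^2=O(k)$ whatever $F$ is, so weak and strong factors can be mixed. The remainder in Theorem 1 vanishes if $k=o(\sqrt n)$ and $s(k+\log p)\log p=o(n)$.

**Discrete regressors.** Let the $X_{ij}$ be independent $\mathrm{Binomial}(2,\pi_{ij})$ variables, with $\pi_{ij}$ bounded away from zero and one. If $L=2\pi$ has the preceding form, as in admixture models for genotypes, Theorem 1 applies.

## 5 Conclusion

The pseudoinverse estimator does not need spherical symmetry, and its Gaussian expansion holds up to sparsity $n/\log^2p$. After preconditioning the lasso and changing the standard error, simultaneous coverage holds up to $n/\log p$. Neither rate can be improved.

The results require the regressors to be independent given the common component. They do not cover Toeplitz designs, for some of which BN report undercoverage, and so they do not contain the results of Javanmard and Montanari (2018) for correlated Gaussian designs. As in the theory of BN, the lasso penalty is nonrandom and of the theoretical order. We have not studied cross-validation or run simulations.

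## Appendix A: Preliminary results

The positive constants $c$ and $C$ may change at each occurrence. Dividing $(y,\beta,\lambda)$ by $\sigma$, we take $\sigma=1$. Let $S$ be a set of size $s$ that contains the support of $\beta$, and write

$$q=\log p,\qquad\bar\kappa^2=\kappa^2+q,\qquad\rho=sq+\kappa^2,\qquad\omega=\sqrt{n/p}.$$

Thus $\delta=\bar\kappa\sqrt{\rho/n}$. Let $\hat H_j=p(X_{-j}X_{-j}^\top+\gamma I)^{-1}$ and $d_j'=x_j^\top\hat H_jx_j$. The Sherman–Morrison formula gives $m_j=\hat H_jx_j/d_j'$. For any initial estimator, with $h=\hat\beta^{\rm init}-\beta$, we therefore have

$$d_j'(\hat\beta_j-\beta_j)=x_j^\top\hat H_j(\varepsilon-X_{-j}h_{-j}).\tag{A.1}$$

We repeatedly use monotonicity of the subdifferential: if $g\in\partial\|u\|_1$ and $g'\in\partial\|u'\|_1$, then $(g-g')^\top(u-u')\ge0$. We also use two standard bounds.

**Lemma A.1.** *Let $x\ge0$.*

*(a) If $\zeta$ is a $K$-subgaussian vector and $B$ is a fixed matrix, then $\|B\zeta\|\le C(\|B\|_F+\|B\|\sqrt x)$ with probability at least $1-e^{-x}$.*

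*(b) If an $N\times d$ matrix $W$ has independent $K$-subgaussian rows, then $\|W^\top W-\mathrm EW^\top W\|\le C\{\sqrt{N(d+x)}+d+x\}$ with probability at least $1-2e^{-x}$.*

Part (a) is due to Hsu et al. (2012). Part (b) is Bernstein's inequality on a $1/4$-net of the sphere, as in the proof of Theorem 4.6.1 of Vershynin (2018). Vectors with independent $K$-subgaussian entries are $CK$-subgaussian.

**Lemma A.2.** *Suppose Assumptions 1 and 3 hold, $0\le\gamma\le p$, and $\bar\kappa^2/n$ is sufficiently small. Given $L$, the following hold for all $j$ with probability at least $1-C/p$.*

*(i) $\|R\|\le C\sqrt p$, $\ \big|\|\xi_j\|^2-\sum_i\nu_{ij}\big|\le C\sqrt{nq}$, and $\|H^{1/2}x_j-\xi_j\|+\|(I-H)\xi_j\|\le C\bar\kappa$.*

*(ii) $\|Xu\|\ge c\sqrt n\|u\|-C\bar\kappa\|u\|_1$ for all $u$.*

*(iii) Let $\bar V=\mathrm E[RR^\top\mid L]/p$. For $W=XX^\top/p$ and for $W=X_{-j}X_{-j}^\top/p$,*
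$$\|H^{1/2}(W-\bar V-LL^\top/p)H^{1/2}\|\le C\omega.$$

*(iv) $cH\preceq\hat H\preceq CH$ and $cH\preceq\hat H_j\preceq CH$. The numbers $\|H^{1/2}x_j\|^2$, $d_j$ and $d_j'$ lie in $[cn,Cn]$.*

*Proof.* We have $0\preceq I-H^{1/2}\preceq I-H\preceq I$ and $\operatorname{tr}(I-H)=\operatorname{tr}(HLL^\top)/p\le\kappa^2$. Hence

$$\|I-H^{1/2}\|_F\le\|I-H\|_F\le\kappa.\tag{A.2}$$

Since $H^{1/2}x_j-\xi_j=H^{1/2}\ell_j-(I-H^{1/2})\xi_j$, part (i) follows from Lemma A.1 and a union bound.

For (ii), let $d=\lfloor c'n/q\rfloor\ge1$ with $c'$ small. Apply Lemma A.1(b) with $x=2dq$ to every set of $d$ columns of $R$. This gives $c\sqrt n\|u\|\le\|Ru\|\le C\sqrt n\|u\|$ for all $u$ with at most $d$ nonzero entries. Split a general $u$ into blocks of $d$ entries in decreasing order of magnitude. The Euclidean norms of all blocks but the first sum to at most $\|u\|_1/\sqrt d$. Thus $\|Ru\|\ge c\sqrt n\|u\|-C\sqrt q\|u\|_1$. By (i), $\|Xu\|\ge\|H^{1/2}Xu\|\ge\|Ru\|-C\bar\kappa\|u\|_1$.

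For (iii), Lemma A.1(b) applied to $R^\top$ with $x=n$ gives $\|RR^\top/p-\bar V\|\le C\omega$. The matrix $N=H^{1/2}L/\sqrt p$ has norm at most one. So the $n\times n$ matrix $RN^\top$ has independent subgaussian rows, and $\|RN^\top\|\le C\sqrt n$. The cross terms $H^{1/2}RL^\top H^{1/2}/p$ and their transpose therefore have norm at most $C\omega$. Deleting column $j$ adds at most $\|H^{1/2}x_j\|^2/p\le C\omega^2$.

Since $cI\preceq\bar V+\gamma I/p\preceq CI$, part (iv) follows from (i) and (iii) when $c_0$ is small.

It remains to treat Gaussian $R$ with $\operatorname{rank}L\le k$ and any $c_0<1$. Let $W=X_{-j}X_{-j}^\top/p$. Projecting the rows of $X_{-j}$ on the null space of $L_{-j}$ shows that $pW$ dominates a Wishart matrix with $p-1-k$ degrees of freedom. Hence $W\succeq cI$ with probability $1-Ce^{-cp}$ (Davidson and Szarek, 2001). Since $\ell_j\ell_j^\top\preceq\kappa^2H^{-1}$, we also have

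$$W\succeq\frac{L_{-j}L_{-j}^\top}{2p}-\frac{RR^\top}p\succeq\frac14H^{-1}-CI.$$

A convex combination of these two bounds gives $W\succeq cH^{-1}$. Finally, $W\preceq XX^\top/p\preceq2(LL^\top+RR^\top)/p\preceq CH^{-1}$. ∎

The next lemma is a form of Cramér's theorem, proved by the classical tilting argument.

**Lemma A.3.** *Let $\zeta$ have independent $K$-subgaussian entries of variance one. Let $\|u\|=1$, $x\ge1$ and $\epsilon=x^3\|u\|_3^3\le c$. Then $|P(u^\top\zeta>x)/\bar\Phi(x)-1|\le C\epsilon$.*

*Proof.* Put $U=u^\top\zeta$ and tilt the distribution by $e^{xU}$. The entries remain independent. They have bounded third moments under all tilts up to this one, because $|xu_i|\le1$. Taylor expansion gives $\log\mathrm Ee^{xU}=x^2/2+O(\epsilon)$, a tilted mean $x+O(\epsilon/x)$ and a tilted variance $1+O(\epsilon/x^2)$.

By the Berry–Esseen theorem, the tilted distribution function of $U-x$ is within $C\epsilon/x$ of $\Phi$. The function $v\mapsto e^{-xv}1\{v>0\}$ has total variation two, so

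$$P(U>x)=e^{-x^2/2+O(\epsilon)}\big\{e^{x^2/2}\bar\Phi(x)+O(\epsilon/x)\big\}.$$

The claim follows from $e^{x^2/2}\bar\Phi(x)\ge c/x$. ∎

## Appendix B: Proofs of the main theory

### B.1 Proof of Theorem 1

Let $h=\hat\beta^{\rm lasso}-\beta$ and $w_j=X_{-j}h_{-j}$. The ratios $\rho q/n$, $s\bar\kappa^2/n$ and $\bar\kappa^4/n$ are at most $\delta^2$, so they are small. We work on the event of Lemma A.2. Each further bound holds for all $j$ with probability at least $1-C/p$.

**Lemma B.1.** *Under the conditions of Theorem 1, with probability at least $1-C/p$,*
$$\|Xh\|\le C\sqrt\rho,\qquad\|h\|\le C\sqrt{\rho/n},\qquad\|h\|_1\le C\rho/\sqrt{nq},\qquad\max_j\|H^{1/2}w_j\|\le C\sqrt\rho.$$

Proof: Appendix C.1.

**Lemma B.2.** *Let $q^2\le n\le p$. Let $\xi\in\mathbb R^n$ have independent $K$-subgaussian entries and covariance matrix $V$, and let $\varepsilon\sim N(0,I_n)$ be independent of $\xi$. Fix $|t|\le q^{-1/2}$ and a measurable $\psi:\mathbb R^n\to\mathbb R^n$, and put $\eta=\varepsilon-t\xi$. With probability at least $1-Cp^{-5}$,*
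$$|\psi(\eta)^\top(\xi+tV\eta)|\le C\|\psi(\eta)\|\,(\sqrt q+t^2\sqrt n).$$

Proof: Appendix C.2.

These two lemmas yield the bound that replaces the $l_1$–$l_\infty$ inequality in the proof of BN.

**Lemma B.3.** *Under the conditions of Theorem 1, with probability at least $1-C/p$, for all $j$ and $B\in\{H,\hat H_j\}$,*
$$|\xi_j^\top Bw_j|\le C(\sqrt{\rho q}+\rho|h_j|).$$

Proof: Appendix C.3.

We first bound $h_j$. The residual $r=\varepsilon-Xh$ satisfies $\|r\|\le C\sqrt n$, and the optimality conditions of the lasso give $\|X^\top r\|_\infty\le n\lambda$. Hence $\|L^\top r\|\le\|X^\top r\|+\|R^\top r\|\le C\sqrt{pnq}$, and

$$|\ell_j^\top r|\le\kappa\,(r^\top H^{-1}r)^{1/2}\le C\kappa\sqrt{nq}.$$

Writing $\xi_j^\top Hr=x_j^\top r-\ell_j^\top r-\xi_j^\top(I-H)r$, we obtain $|\xi_j^\top Hr|\le C(1+\kappa)\sqrt{nq}$. Now consider the identity

$$h_j\,\xi_j^\top Hx_j=\xi_j^\top H\varepsilon-\xi_j^\top Hr-\xi_j^\top Hw_j.$$

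Here $\xi_j^\top Hx_j\ge\|\xi_j\|^2-C\bar\kappa\sqrt n\ge cn$ and $|\xi_j^\top H\varepsilon|\le C\sqrt{nq}$. Lemma B.3 gives $cn|h_j|\le C(1+\kappa)\sqrt{nq}+C\rho|h_j|$. Since $\rho/n$ is small,

$$\|h\|_\infty\le C(1+\kappa)\sqrt{q/n}.\tag{B.1}$$

By (A.1), $\Delta_j=-\sqrt n\,(\xi_j+\ell_j)^\top\hat H_jw_j/d_j'$. Cauchy–Schwarz and Lemmas A.2(iv) and B.1 give $|\ell_j^\top\hat H_jw_j|\le C\kappa\sqrt\rho$. With Lemma B.3 and (B.1),

$$|\Delta_j|\le\frac C{\sqrt n}\Big\{\sqrt{\rho q}+\kappa\sqrt\rho+(1+\kappa)\rho\sqrt{q/n}\Big\}\le C(\delta+\delta^2).$$

Conditional normality of $Z$ follows from Assumption 2a. Since $\hat H_j\preceq CI$, we have $\|m_j\|^2\le C/d_j'\le C/n$. Moreover, $\xi_j^\top m_j=1-\ell_j^\top m_j\ge1-C\kappa/\sqrt n\ge1/2$, so $\|m_j\|^2\ge c/n$. This proves the bounds on $\Omega_{jj}=n\|m_j\|^2$. ∎

### B.2 Proof of Theorem 2

Multiplying $(y,X)$ by a scalar leaves Algorithm 1 unchanged. We may therefore assume $p^{-1}\sum_j\nu_j=1$, which changes $K$ and $\kappa$ by bounded factors. Put $s'=s+q$. Assumption 4 and (9) give

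$$s'=o(n/q),\qquad\omega q\to0,\qquad\kappa^2\le Cq.$$

In this proof and in Appendices C.4–C.6, inequalities hold simultaneously in $j$ with probability tending to one. Since $\bar V=I$, Lemma A.2(iii) gives, for $B\in\{\hat H,\hat H_j\}$,

$$\|H^{1/2}B^{-1}H^{1/2}-I\|+\|H^{-1/2}BH^{-1/2}-I\|\le C\omega.\tag{B.2}$$

By Lemma A.2(i), $\|H^{1/2}x_j\|^2=n\nu_j+O(\sqrt{nq})$. Since $q^3=o(n)$, we have uniformly in $j$

$$d_j=n\nu_j\{1+o_p(1/q)\},\qquad d_j'=n\nu_j\{1+o_p(1/q)\}.\tag{B.3}$$

For positive definite $B$, define the lasso restricted to $S$ and its weighted residual by

$$h(B)\in\arg\min_{u\in\mathbb R^S}\Big[\tfrac12(\varepsilon-X_Su)^\top B(\varepsilon-X_Su)+n\lambda\|\beta_S+u\|_1\Big],\qquad\theta(B)=B\{\varepsilon-X_Sh(B)\}.$$

The optimality condition is

$$X_S^\top\theta(B)\in n\lambda\,\partial\|\beta_S+h(B)\|_1.\tag{B.4}$$

Let $h^*=h(H)$ and $\theta^*=\theta(H)$. These depend only on $(L,R_S,\varepsilon)$. Define

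$$U_j=\frac{\xi_j^\top\theta^*}{\sqrt{\nu_j}\,\|\theta^*\|}\quad(j\notin S),\qquad U_j=\frac{\xi_j^\top\varepsilon}{\sqrt{\nu_j}\,\|\varepsilon\|}\quad(j\in S).$$

The next three lemmas hold under the conditions of Theorem 2.

**Lemma B.4.** *With probability tending to one, the singular values of $H^{1/2}X_S$ lie in $[c\sqrt n,C\sqrt n]$. Moreover,*
$$\max_j|\ell_j^\top\theta^*|+\|\theta^*\|_3=o_p(\sqrt{n/q}),\qquad\|\theta^*\|=\{1+o_p(1)\}\|\varepsilon\|.$$

Proof: Appendix C.4.

**Lemma B.5.** *With probability tending to one, $\hat\beta^{\rm pre}$ is unique, vanishes outside $S$, and equals $\beta_S+h(\hat H)$ on $S$. Part 3 of Theorem 2 holds, and $\max_{j\notin S}|T_j-U_j|=o_p(q^{-1/2})$.*

Proof: Appendix C.5.

**Lemma B.6.** *We have $\max_{j\in S}|T_j-U_j|=o_p(\sqrt q)$. For any nonrandom sequence $j=j_n\in S$, we have $T_j-U_j=o_p(1)$.*

Proof: Appendix C.6.

Since $\mathrm E\|\varepsilon\|_3^3\le Cn$ and $q^3=o(n)$, we have $\|\varepsilon\|_3=o_p(\sqrt{n/q})$. Together with Lemma B.4, this shows that the unit vectors $\varepsilon/\|\varepsilon\|$ and $\theta^*/\|\theta^*\|$ have $l_3$ norm $o_p(q^{-1/2})$. The Berry–Esseen theorem, applied conditionally, gives $U_{j_n}\to N(0,1)$ in distribution for every sequence $j_n$. Part 2 follows from Lemmas B.5 and B.6.

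For part 1, note that $z/\sqrt{2q}\to1$ and $2p\bar\Phi(z)\to-\log(1-\alpha)$. For any nonrandom $z'=z+o(q^{-1/2})$, Mills' ratio gives $\bar\Phi(z')/\bar\Phi(z)\to1$. Given $(L,R_S,\varepsilon)$, the $U_j$ with $j\notin S$ are independent. Lemma A.3, applied to both tails, and $s/p\to0$ give

$$P\Big(\max_{j\notin S}|U_j|\le z'\Bigm|L,R_S,\varepsilon\Big)=\prod_{j\notin S}\big[1-2\bar\Phi(z')\{1+o_p(1)\}\big]=1-\alpha+o_p(1),$$

where the $o_p(1)$ terms in the product are uniform in $j$. By bounded convergence and Lemma B.5, $P(\max_{j\notin S}|T_j|\le z)\to1-\alpha$.

Finally, $s\le n\le p^{1/(1+a)}$. Choose a constant $a'$ with $1/(1+a)<a'<1$. Lemma A.3 and a union bound give

$$P\Big(\max_{j\in S}|U_j|>\sqrt{2a'q}\Bigm|L,\varepsilon\Big)\le Csp^{-a'}\to0.$$

By Lemma B.6, $P(\max_{j\in S}|T_j|\le z)\to1$. ∎

### B.3 Proof of Theorem 3

*Part 1.* The matrix $P_X=X^\top(XX^\top)^{-1}X$ is a uniformly distributed projection of rank $n$. Fix a unit vector $u$ with support $J$, where $|J|\le2s$. The beta variable $\vartheta=u^\top P_Xu$ lies in $[n/(2p),2n/p]$ with probability at least $1-2e^{-cn}$. The same holds for each diagonal entry of $P_X$. We may assume $q\le sq\le c_3n$ for a small constant $c_3$, so the bound holds for all diagonal entries together with probability tending to one.

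The vector $P_Xu-\vartheta u$ has squared norm $\vartheta(1-\vartheta)$ and a uniformly distributed direction in $u^\perp$. Represent this direction by normalizing $g-(u^\top g)u$, where $g\sim N(0,I_p)$. With $x^2=aq/(1+a)$, we have for large $n$

$$P\Big(\max_{j\notin J}|g_j|\le x\Big)\le e^{-p\bar\Phi(x)}\le e^{-n},\qquad P(\|g\|>2\sqrt p)\le e^{-p/2}.$$

For $j\notin J$, entry $j$ of $(\hat MX-I)u$ is $(P_Xu)_j/(P_X)_{jj}$. So on the event for the diagonal entries, and outside a further event of probability $4e^{-cn}$,

$$\|(\hat MX-I)u\|_\infty\ge c\sqrt{q/n}.\tag{B.5}$$

The sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023) provides, for $s\le p/8$, a family of $s$-element subsets of $\{1,\dots,p\}$ with pairwise symmetric differences at least $s/2$ and log-cardinality at least $(s/8)\log\{1+p/(2s)\}$. Here this is at least $c_1sq$. To each set assign the vector $\beta$ that equals $\sqrt{c_1q/(4n)}$ on the set and zero elsewhere.

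There are at most $p^{2s}$ pairs of such vectors. If $c_3$ is small, (B.5) holds for all their normalized differences with probability tending to one. The vectors $\sqrt n(\hat MX-I)\beta$ are then at least $2c_2\sqrt{s/n}\,q$ apart in the maximum norm, for some $c_2>0$.

Any estimator satisfies

$$\sqrt n(\hat My-\check\beta)-\sqrt n(\hat MX-I)\beta=Z-\sqrt n(\check\beta-\beta).$$

If the right side is smaller than $c_2\sqrt{s/n}\,q$ in the maximum norm, the observed vector $\sqrt n(\hat My-\check\beta)$ therefore identifies $\beta$.

The Kullback–Leibler divergence of the law of $(y,X)$ under $\beta$ from its law under zero is $n\|\beta\|^2/2=c_1sq/8$. By Fano's inequality, every rule misidentifies $\beta$ with average probability at least $3/4$ for large $n$. This proves part 1.

*Part 2.* Replacing $s$ by $\min(s,n)$, assume $s\le n$. Let $\beta$ equal $3C_0\sqrt{q/n}$ on a uniformly drawn set of size $s$, and zero elsewhere. The entropy of $\beta$ is at least $s\log(p/s)\ge csq$. Its mutual information with $(y,X)$ is at most

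$$\frac n2\log(1+9C_0^2sq/n)=o(sq).$$

An estimator with maximum error at most $C_0\sqrt{q/n}$ identifies $\beta$. By Fano's inequality, this has average probability tending to zero. ∎

## Appendix C: Proofs of the lemmas

### C.1 Proof of Lemma B.1

Since $\|Hx_j\|\le C\sqrt n$, we have $\|X^\top H\varepsilon\|_\infty\le n\lambda/2$ when $A$ is large. By (A.2) and Lemma A.1(a), $\|(I-H)\varepsilon\|\le C\bar\kappa$. Thus

$$\varepsilon^\top Xh\le\tfrac12n\lambda\|h\|_1+C\bar\kappa\|Xh\|.$$

The optimality conditions give $\|Xh\|^2\le\varepsilon^\top Xh-n\lambda(\|h\|_1-2\|h_S\|_1)$. Combining the two inequalities,

$$\|Xh\|^2+\tfrac12n\lambda\|h\|_1\le C\bar\kappa\|Xh\|+2n\lambda\sqrt s\,\|h\|.$$

By Lemma A.2(ii), $\sqrt n\|h\|\le C(\|Xh\|+\bar\kappa\|h\|_1)$. Since $\bar\kappa\sqrt{s/n}\le\delta$ is small, the resulting $l_1$ term can be moved to the left:

$$\|Xh\|^2+\tfrac14n\lambda\|h\|_1\le C\sqrt\rho\,\|Xh\|.$$

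This bounds $\|Xh\|$ and $\|h\|_1$. It follows that $\bar\kappa\|h\|_1\le C\delta\sqrt\rho$, which bounds $\|h\|$. Finally, $\|H^{1/2}w_j\|\le\|Xh\|+|h_j|\,\|H^{1/2}x_j\|\le C\sqrt\rho$. ∎

### C.2 Proof of Lemma B.2

With probability at least $1-Cp^{-5}$, we have $\|\varepsilon\|_\infty+\|\xi\|_\infty\le C\sqrt q$ and, by Gaussian concentration, $\|\varepsilon\|_4\le(3n)^{1/4}+C\sqrt q$. Since $|t|\sqrt q\le1$ and $q^2\le n$, it suffices to condition on a value of $\eta$ with

$$\max_i|t\eta_i|\le C,\qquad\sum_i\eta_i^4\le Cn.\tag{C.1}$$

By Bayes' rule, the $\xi_i$ are independent given $\eta$. The conditional law of $\xi_i$ is its original law reweighted by $e^{v_i(x)}$, where

$$v_i(x)=-t\eta_ix-t^2x^2/2\le C|x|.$$

In the rest of this proof, $\mathrm E$ integrates $\xi_i$ under its original law, with $\eta_i$ held fixed. Jensen's inequality gives $\mathrm Ee^{v_i(\xi_i)}\ge e^{-t^2V_{ii}/2}\ge c$. Cauchy–Schwarz gives $\mathrm E\exp\{\xi_i^2/(2K^2)+v_i(\xi_i)\}\le C$. The conditional laws, once centered, are therefore $C$-subgaussian.

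To find their means $\mu_i$, put $\epsilon_i=t^2(1+\eta_i^2)$. Taylor's theorem gives

$$|e^{v_i(x)}-1+t\eta_ix|\le C\epsilon_i(x^2+x^4)e^{C|x|}.$$

Hence $\mathrm Ee^{v_i(\xi_i)}=1+O(\epsilon_i)$ and $\mathrm E\xi_ie^{v_i(\xi_i)}=-tV_{ii}\eta_i+O(\epsilon_i)$. The first expectation is at least $c$ and $|t\eta_i|\le C$, so $|\mu_i+tV_{ii}\eta_i|\le C\epsilon_i$. By (C.1),

$$\|\mu+tV\eta\|\le Ct^2\sqrt n.$$

Given $\eta$, the vector $\psi(\eta)$ is fixed. Thus $|\psi(\eta)^\top(\xi-\mu)|\le C\|\psi(\eta)\|\sqrt q$ with conditional probability at least $1-p^{-5}$. The two bounds together prove the lemma. ∎

### C.3 Proof of Lemma B.3

For $v\in\mathbb R^n$, let $f_j(v)=X_{-j}u$, where $u$ minimizes $\frac12\|v-X_{-j}u\|^2+n\lambda\|\beta_{-j}+u\|_1$. Monotonicity gives

$$\|f_j(v)-f_j(v')\|^2\le(v-v')^\top\{f_j(v)-f_j(v')\}.$$

So $f_j$ is well defined and 1-Lipschitz. It does not involve $\xi_j$ or $\varepsilon$. Fixing coordinate $j$ of the lasso at its optimal value shows that

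$$w_j=f_j(\varepsilon-h_jx_j).$$

Let $V_j=\operatorname{diag}(\nu_{1j},\dots,\nu_{nj})$, and define

$$\eta_t=\varepsilon-t\xi_j,\qquad\psi_t=Bf_j(\eta_t-t\ell_j),\qquad G(t)=\psi_t^\top(\xi_j+tV_j\eta_t).$$

Given $(L,R_{-j})$ and a fixed $t$, the vector $\psi_t$ is a function of $\eta_t$. Apply Lemma B.2 for every $j$, both choices of $B$, and every $t\in p^{-3}\mathbb Z$ with $|t|\le q^{-1/2}$. With probability at least $1-C/p$, all of these satisfy

$$|G(t)|\le C\|\psi_t\|(\sqrt q+t^2\sqrt n).\tag{C.2}$$

By Lemma B.1, $|h_j|\le C\sqrt{\rho/n}\le q^{-1/2}$. Choose a grid point $t$ with $|t|\le|h_j|$ and $|t-h_j|\le p^{-3}$. Since $B\preceq CH\preceq CI$, we have $\|Bv\|\le C\|H^{1/2}v\|$ for all $v$. Using also $\|x_j\|\le Cp$,

$$\|\psi_{h_j}\|=\|Bw_j\|\le C\sqrt\rho,\qquad\|\psi_t-\psi_{h_j}\|\le Cp^{-2}.$$

On $[-1,1]$, the vector $\xi_j+tV_j\eta_t$ and its derivative in $t$ have norm at most $C\sqrt n$. Therefore $|G(t)-G(h_j)|\le C$. Since $h_j^2\sqrt{n\rho}\le C\rho|h_j|$, (C.2) gives $|G(h_j)|\le C(\sqrt{\rho q}+\rho|h_j|)$.

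By the definition of $G$,

$$\xi_j^\top Bw_j=G(h_j)-h_j\,\varepsilon^\top V_jBX_{-j}h_{-j}+h_j^2\,\xi_j^\top V_jBw_j.$$

The last term is at most $Ch_j^2\sqrt{n\rho}\le C\rho|h_j|$ in absolute value. For the middle term, $\|V_jBx_l\|\le C\sqrt n$ for all $j$ and $l$. A Gaussian tail bound given $(L,R)$ then yields $\max_{j,l}|\varepsilon^\top V_jBx_l|\le C\sqrt{nq}$. So that term is at most $C|h_j|\sqrt{nq}\,\|h\|_1\le C\rho|h_j|$. ∎

### C.4 Proof of Lemma B.4

Let $V=\operatorname{diag}(\nu_l:l\in S)$, $\tilde L=H^{1/2}L_S$ and $\mu=\sqrt{s'}+\|\tilde L\|_F$. In case (a) of Assumption 4, $\|\tilde L\|_F\le\kappa\sqrt s$. In case (b), $\|\tilde L\|_F=O_p(\sqrt s)$ by (9). In both cases $\mu=o_p(\sqrt{n/q})$.

Lemma A.1(b) gives $\|R_S^\top R_S-nV\|\le C\sqrt{ns'}$. Apply Lemma A.1(a) and (A.2) to $R_Su$, for $u$ in a $1/2$-net of the unit sphere with at most $5^s$ points. This gives $\|(I-H^{1/2})R_S\|\le C\sqrt{s'}$. Since $H^{1/2}X_S=R_S-(I-H^{1/2})R_S+\tilde L$,

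$$\|X_S^\top HX_S-nV\|\le C\sqrt n\,\mu=o_p(n).\tag{C.3}$$

This proves the claim about singular values.

We next show that $h^*$ is close to the nonrandom vector $\bar h$ with entries

$$\bar h_l=-\operatorname{sign}(\beta_l)\min(|\beta_l|,\lambda/\nu_l),\qquad l\in S.$$

This vector satisfies $\|\bar h\|\le C\sqrt{sq/n}$ and $-nV\bar h\in n\lambda\,\partial\|\beta_S+\bar h\|_1$. By (B.4) and monotonicity, $(h^*-\bar h)^\top(X_S^\top\theta^*+nV\bar h)\ge0$. Substituting the definition of $\theta^*$ and using (C.3),

$$cn\|h^*-\bar h\|\le\|X_S^\top H\varepsilon\|+C\sqrt n\,\mu\|\bar h\|\le C\sqrt{ns'}.$$

The last step uses Lemma A.1(a) and $\mu\sqrt{q/n}=o_p(1)$. Hence

$$\|h^*-\bar h\|\le C\sqrt{s'/n},\qquad\|h^*\|\le C\sqrt{sq/n}.\tag{C.4}$$

It follows that

$$(1+\kappa)\|\tilde Lh^*\|=o_p(\sqrt{n/q}).\tag{C.5}$$

Indeed, in case (a) the left side is at most $C(1+\kappa^2)s\sqrt{q/n}$. In case (b), (9) gives $\|\tilde L\bar h\|=O_p(\|\bar h\|)=o_p(1)$, and $\|\tilde L(h^*-\bar h)\|=O_p(s'/\sqrt n)$. The left side is then $O_p(\sqrt q+s'\sqrt{q/n})$. Both bounds are of smaller order than $\sqrt{n/q}$.

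Put $\tilde\varepsilon=\varepsilon-R_S\bar h$, which is $C$-subgaussian given $L$. Then

$$\theta^*=H\tilde\varepsilon-HR_S(h^*-\bar h)-H^{1/2}\tilde Lh^*.\tag{C.6}$$

Since $\|H\ell_j\|\le\kappa$, Lemma A.1(a) gives $|\ell_j^\top H\tilde\varepsilon|\le C\kappa\sqrt q$ and $\|R_S^\top H\ell_j\|\le C\kappa\sqrt{s'}$. By (C.4)–(C.6) and $\kappa^2\le Cq$,

$$\max_j|\ell_j^\top\theta^*|\le Cq+Cs'\sqrt{q/n}+\kappa\|\tilde Lh^*\|=o_p(\sqrt{n/q}).$$

Similarly, $\|(I-H)\tilde\varepsilon\|\le C\sqrt q$, so $\|\theta^*-\tilde\varepsilon\|\le C\sqrt{s'}+\|\tilde Lh^*\|=o_p(\sqrt{n/q})$. Finally, $\|\tilde\varepsilon\|_3=O_p(n^{1/3})=o_p(\sqrt{n/q})$ and $\|\tilde\varepsilon-\varepsilon\|=o_p(\sqrt n)$. Since $\|\varepsilon\|\ge c\sqrt n$, the remaining claims follow. ∎

### C.5 Proof of Lemma B.5

Write $|u|_*=\|H^{-1/2}u\|\ge\|u\|$. By Lemma B.4,

$$|\theta^*|_*^2=\|\theta^*\|^2+\frac1p\sum_j(\ell_j^\top\theta^*)^2=\|\theta^*\|^2\{1+o_p(1/q)\}.\tag{C.7}$$

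For positive definite $B$ and $B'$, let $D=\theta(B)-\theta(B')$. By (B.4) and monotonicity, $D^\top X_S\{h(B)-h(B')\}\ge0$. Since $X_Sh(B)=\varepsilon-B^{-1}\theta(B)$, this reads

$$D^\top B^{-1}D\le D^\top(B'^{-1}-B^{-1})\theta(B').\tag{C.8}$$

Let $\theta=\theta(\hat H)$, and let $\theta^{(j)}=\theta(\hat H_j)$ for $j\notin S$. Taking $B'=H$ in (C.8) and using (B.2),

$$|\theta-\theta^*|_*+|\theta^{(j)}-\theta^*|_*\le C\omega|\theta^*|_*\le C\omega\sqrt n.\tag{C.9}$$

Neither $\theta^*$ nor $\theta^{(j)}$ involves $\xi_j$. A subgaussian tail bound and a union bound over $j\notin S$ give

$$|\xi_j^\top\theta^*|\le C_1\sqrt{nq},\qquad|x_j^\top(\theta^{(j)}-\theta^*)|\le C(\sqrt q+\kappa)\,\omega\sqrt n=o(\sqrt{n/q}).$$

The constant $C_1$ depends only on $K$, because $\|\theta^*\|=\{1+o_p(1)\}\|\varepsilon\|$.

Now take $B=\hat H$ and $B'=\hat H_j$ in (C.8), so that $D=\theta-\theta^{(j)}$ and $B'^{-1}-B^{-1}=-x_jx_j^\top/p$. Cauchy–Schwarz gives

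$$(x_j^\top D)^2\le d_j\,D^\top\hat H^{-1}D\le\frac{d_j}p\,|x_j^\top D|\,|x_j^\top\theta^{(j)}|.$$

Thus $|x_j^\top D|\le C\omega^2|x_j^\top\theta^{(j)}|\le C\omega^2\sqrt{nq}$. Together with Lemma B.4, these bounds give

$$\max_{j\notin S}|x_j^\top\theta-\xi_j^\top\theta^*|=o_p(\sqrt{n/q}).\tag{C.10}$$

If $A>C_1$, then $\max_{j\notin S}|x_j^\top\theta|<n\lambda$. So $\beta_S+h(\hat H)$, padded with zeros, satisfies the optimality conditions of (6). All solutions of (6) have the same residual, and the strict inequality forces each of them to vanish outside $S$. Since $X_S$ has full column rank, the solution is unique.

It follows that $\hat Hr=\theta$. By (B.2), (C.7) and (C.9),

$$r^\top\hat Hr=\theta^\top\hat H^{-1}\theta=\|\theta^*\|^2\{1+o_p(1/q)\}.\tag{C.11}$$

With (B.3) and Lemma B.4, this proves part 3 of Theorem 2. For $j\notin S$,

$$T_j=\frac{x_j^\top\theta}{\{(d_j/n)\,r^\top\hat Hr\}^{1/2}}.$$

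The last claim follows from (B.3), (C.10), (C.11) and $\max_{j\notin S}|U_j|\le C\sqrt q$. ∎

### C.6 Proof of Lemma B.6

Work on the event of Lemma B.5, and let $h=\hat\beta^{\rm pre}-\beta$ and $\theta=\hat Hr$. For $j\in S$ put $J=S\setminus\{j\}$. Terms indexed by $J$ are zero if $J$ is empty. Let $u$ minimize

$$\tfrac12(\varepsilon-X_Ju)^\top\hat H_j(\varepsilon-X_Ju)+n\lambda\|\beta_J+u\|_1,$$

and define $\phi_j=\hat H_j(\varepsilon-X_Ju)$ and $g_j=X_J^\top\hat H_jx_j$. Neither $u$ nor $\phi_j$ involves $\xi_j$. By (A.1),

$$d_j'(\hat\beta_j-\beta_j)=x_j^\top\phi_j-g_j^\top(h_J-u).\tag{C.12}$$

By (B.2) and Lemma B.4, $X_J^\top\hat H_jX_J\succeq cnI$ and $\|X_J^\top\hat H_jH^{-1/2}\|\le C\sqrt n$. Applying Lemma A.1(a) to $\varepsilon$ and to $\xi_j$ gives

$$\|X_J^\top\hat H_j\varepsilon\|\le C\sqrt{ns'},\qquad\|g_j\|\le C\sqrt n(\sqrt{s'}+\kappa)\le C\sqrt{ns'}.$$

The optimality condition for $u$ then gives $cn\|u\|\le C\sqrt{ns'}+n\lambda\sqrt s$, so $\|u\|\le C\sqrt{sq/n}$.

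*The first term of (C.12).* Let $\tau=\omega+\sqrt{sq/n}$, which tends to zero and satisfies $\sqrt q\le\tau\sqrt n$. By (B.2), $|\phi_j-H\varepsilon|_*\le C\tau\sqrt n$. Also $\|(I-H)\varepsilon\|\le C\sqrt q$ and $|\ell_j^\top H\varepsilon|\le C\kappa_j\sqrt q$. Hence

$$\|\phi_j-\varepsilon\|\le C\tau\sqrt n,\qquad|\ell_j^\top\phi_j|\le C\kappa_j\tau\sqrt n.$$

Put $N_j=x_j^\top\phi_j-\xi_j^\top\varepsilon=\xi_j^\top(\phi_j-\varepsilon)+\ell_j^\top\phi_j$. Conditioning on everything except $\xi_j$, we obtain

$$\max_{j\in S}|N_j|\le C\tau\sqrt{nq},\qquad N_{j_n}=O_p\{(1+\kappa_{j_n})\tau\sqrt n\}=o_p(\sqrt n).\tag{C.13}$$

For the last equality, $\kappa\tau\to0$ in case (a), and $\kappa_{j_n}=O_p(1)$ in case (b) by (9). In particular, $|x_j^\top\phi_j|\le C\sqrt{nq}$.

*The second term of (C.12).* Put $t_j=h_j+x_j^\top\theta/p$. From $\hat H^{-1}=\hat H_j^{-1}+x_jx_j^\top/p$ and $\hat H^{-1}\theta=\varepsilon-h_jx_j-X_Jh_J$, we get

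$$\theta-\phi_j=-\hat H_j\{t_jx_j+X_J(h_J-u)\}.\tag{C.14}$$

Monotonicity gives $(h_J-u)^\top X_J^\top(\theta-\phi_j)\ge0$. Therefore $cn\|h_J-u\|\le|t_j|\,\|g_j\|$, and

$$|g_j^\top(h_J-u)|\le Cs'|t_j|.$$

Multiplying (C.14) by $x_j^\top$ and using $|x_j^\top\theta|\le n\lambda$ gives $(d_j'-Cs')|t_j|\le C\sqrt{nq}$. So $|t_j|\le C\sqrt{q/n}$, and the second term of (C.12) is at most $Cs'\sqrt{q/n}=o(\sqrt n)$.

By (B.3) and part 3 of Theorem 2, uniformly in $j\in S$,

$$T_j=\{1+o_p(1)\}\Big\{U_j+\frac{N_j}{\sqrt{\nu_j}\,\|\varepsilon\|}+o_p(1)\Big\}.$$

Since $\max_{j\in S}|U_j|\le C\sqrt q$ and $U_{j_n}=O_p(1)$, both claims follow from (C.13). ∎
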